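# THE GENERIC TURNPIKE BELOW $C^2$: A SOLENOID IN DIMENSION THREE AND HIGHER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the turnpike of a generic autonomous variational problem in $\mathbb R^n$. The integrand is coercive and convex in the velocity, and it ranges over one of Zaslavski's complete metric spaces with the $C^r$ topology, $0\le r<2$ (little Hölder if $r$ is not an integer). For $n=2$ the generic turnpike is a Jordan curve. For $n\ge3$ it is homeomorphic to the universal solenoid, and the optimal motion on it has every isomorphism invariant property that is generic among measure preserving flows. In particular this motion is weakly mixing. Integrands with a periodic good function are dense, which settles a question of Zaslavski in these spaces, but for $n\ge 3$ they form a set of first category. The description of the generic turnpike fails for $r=2$.

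## 1. Introduction

This paper concerns the long-run shape of solutions of the problem

$$
I^f(0,T,v)=\int_0^T f(v(t),v'(t))\,dt\to\min,\qquad v(0)=x,\quad v(T)=y, \tag{P}
$$

where $v:[0,T]\to\mathbb R^n$ is absolutely continuous (a.c.) and $n\geq 2$. Let $U^f(T,x,y)$ be the infimum. We call $v$ *$\delta$-optimal* if $I^f(0,T,v)\le U^f(T,v(0),v(T))+\delta$, and *optimal* if this holds with $\delta=0$. The same terms are used on other compact intervals.

The integrand $f$ has the *turnpike property* if there is a compact set $H(f)\subset\mathbb R^n$, its turnpike, with the following feature. For all $K,\varepsilon>0$ there are $l_0>l>0$ such that every solution of (P) with $|x|,|y|\le K$ and $T\ge2l_0$ satisfies

$$
\operatorname{dist}\big(H(f),\,v([\tau,\tau+l])\big)\le\varepsilon,\qquad \tau\in[l_0,T-l_0]. \tag{1.1}
$$

Here dist is the Hausdorff distance.

In the classical theory the turnpike is a steady state or a periodic orbit; see the survey [19]. Zaslavski [20, 21] proved that the turnpike property is generic without any convexity in $x$. His theorems do not say what the set $H(f)$ is. For the scalar second order problems of Leizarowitz and Mizel [11], a dense set of integrands has a periodic good function (good functions are defined below). This statement is called *Property C* in [21], where its validity for (P) is left open.

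The same question is central in Lagrangian dynamics. Mañé [13] conjectured that, after a generic potential is added, the minimizing measure is carried by a periodic orbit or an equilibrium. On closed manifolds, Figalli and Rifford [9] proved that this happens for a $C^1$-dense set of potentials. A recent preprint of Du, Su and Thieullen [6] proves it for a $C^2$-open and dense set. One might therefore expect the generic turnpike to be a point or a closed curve in the weaker topologies as well. We show that for $n\ge3$ it is neither, and we identify both the set and the motion on it.

We first recall the spaces of [21], in an equivalent form. Fix $a>0$ and an increasing function $\psi:[0,\infty)\to[0,\infty)$ tending to infinity. A *strip* is a set $\{|x|\le N\}\times\mathbb R^n$. Let $\mathfrak A$ consist of the continuous functions $f:\mathbb R^{2n}\to\mathbb R$ such that

- (A1) $f(x,\cdot)$ is convex for every $x$;
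- (A2) $f(x,u)\ge\max\{\psi(|x|),\psi(|u|)|u|\}-a$;
- (A3) $\log(f+a+1)$ is uniformly continuous on every strip.

Convergence in $\mathfrak A$ is uniform convergence of $\log(f+a+1)$ on strips.

Let $\mathfrak M$ consist of those $f\in\mathfrak A\cap C^1$ for which $f_u\in C^1$, the matrix $f_{uu}$ is positive definite, and

$$
f(x,u)\ge\phi_0(c_0|u|)-\phi_1(|x|),\qquad |Df(x,u)|\le\phi_2(|x|)\big(1+\phi_0(|u|)\big) \tag{1.2}
$$

for some $c_0>1$ and some increasing functions $\phi_i\ge0$ with $\phi_0(t)/t\to\infty$.

For noninteger $r$, the symbol $C^r$ denotes the closure of $C^\infty$ in the local Hölder norms of order $r$. Put $\mathfrak A_r=\mathfrak A\cap C^r$. Convergence in $\mathfrak A_r$ means convergence in $\mathfrak A$ together with $C^r$ convergence on compact sets. Let $\overline{\mathfrak M}_r$ be the closure of $\mathfrak M\cap\mathfrak A_r$ in $\mathfrak A_r$. These spaces are completely metrizable. For integer $r$ they are the spaces of [21], and $\mathfrak A_0=\mathfrak A$. **Throughout, $\mathfrak X$ denotes $\mathfrak A_r$ or $\overline{\mathfrak M}_r$ with $0\le r<2$.** A property is *generic* if it holds on a residual set.

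Let $\mu(f)$ be the infimum of $\liminf_{T\to\infty}T^{-1}I^f(0,T,v)$ over all locally a.c. functions $v:[0,\infty)\to\mathbb R^n$. Such a function is *good* if $I^f(0,T,v)-T\mu(f)$ is bounded in $T$.

We give $\mathcal C=C(\mathbb R;\mathbb R^n)$ the metric
$$\rho(v,w)=\sup_t\min\{|v(t)-w(t)|,1/|t|\},$$
which induces locally uniform convergence. The shifts are $(\sigma_tv)(s)=v(s+t)$. Denote by $\mathcal E(f)\subset\mathcal C$ the set of bounded functions that are optimal on every compact interval.

**Theorem 1.1.** *Let $n\ge2$. There is a dense set of $f\in\mathfrak X$ for which $\mathcal E(f)$ consists of the shifts of one nonconstant periodic good function. In particular, Property C holds in $\mathfrak X$.*

The *universal solenoid* is the inverse limit $\Sigma=\varprojlim\mathbb R/m\mathbb Z$ over the positive integers ordered by divisibility. It is compact and connected, and it is locally the product of an interval and a Cantor set. Our main results are the next two theorems.

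**Theorem 1.2.** *Let $n\ge2$. There is a countable intersection $\mathcal F$ of open dense subsets of $\mathfrak X$ such that every $f\in\mathcal F$ has the following properties.*

*(i) The map $v\mapsto v(0)$ is a homeomorphism of $\mathcal E(f)$ onto a compact set $H(f)$. It carries the shifts to a minimal flow $\varphi^f_t$ on $H(f)$, which has a unique invariant probability measure $m_f$.*

*(ii) Every good function has limit set $H(f)$. For all $K,\varepsilon>0$ there are $l_0>l>0$, $\delta>0$ and a neighborhood $\mathcal U$ of $f$ in $\mathfrak A$ such that (1.1) holds whenever $T\ge 2l_0$, $|v(0)|,|v(T)|\le K$, and $v$ is $\delta$-optimal for some $g\in\mathcal U$.*

*(iii) If $n=2$, then $H(f)$ is a Jordan curve. If $n\ge3$, then $H(f)$ is homeomorphic to $\Sigma$.*

Let $\mathrm{Fl}$ be the Polish space of flows on $[0,1]$ that preserve Lebesgue measure (see [5]). In this space $\Phi^j\to\Phi$ if, for each measurable set $A$, the measure of $\Phi^j_tA\,\triangle\,\Phi_tA$ tends to zero locally uniformly in $t$.

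**Theorem 1.3.** *Let $n\ge3$, and let $\mathcal P$ be any residual subset of $\mathrm{Fl}$. Then for generic $f\in\mathfrak X$ the flow $(H(f),m_f,\varphi^f)$ is measurably isomorphic to a member of $\mathcal P$.*

**Corollary 1.4.** *Let $n\ge3$. For generic $f\in\mathfrak X$ the flow $\varphi^f$ is weakly mixing, rigid and of rank one. Every good function $v$ satisfies*

$$
\lim_{T\to\infty}\frac1T\int_0^Te^{i\omega t}v(t)\,dt=0\qquad\text{for all real }\omega\ne0,
$$

*and no good function is asymptotic to a Bohr almost periodic function. In particular, the integrands with a constant or periodic good function form a set of first category in $\mathfrak X$.*

Theorem 1.2 has a version in which only the potential varies, as in Mañé's conjecture. Let $\mathfrak V_r$ be the closure, in the global $C^r$ norm, of the smooth functions on $\mathbb R^n$ that are bounded together with each of their derivatives. When we consider $f+V$ with $V\in\mathfrak V_r$, we enlarge $a$ so that $f+V\in\mathfrak A$.

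**Theorem 1.5.** *Let $n\ge2$ and $0\le r<2$, and let $f\in\mathfrak A\cap C^\infty$ have $f_{uu}$ positive definite. The set*

$$
\mathfrak V_r(f)=\{V\in\mathfrak V_r:\ \mu(f+V)<\min_x\,(f(x,0)+V(x))\}
$$

*is open, and for generic $V\in\mathfrak V_r(f)$ the integrand $f+V$ has properties (i)–(iii) of Theorem 1.2. If the form $f_u(x,0)\cdot dx$ is not closed on any nonempty open set, then $\mathfrak V_r(f)$ is dense in $\mathfrak V_r$.*

Thus on $\mathbb R^n$, $n\ge3$, the analogue of the generic periodicity theorem of [6] is false in $\mathfrak V_r$ for every $r<2$. Example 1 in Section 9 shows that Theorem 1.2(iii) and Theorem 1.3 fail for $r=2$. We do not treat Property C for $r\geq 2$, and we do not prove Theorem 1.3 for potentials alone.

Theorem 1.1 is close to the results of [6, 9]. We include a short independent proof, because we need nonconstant orbits and some additional structure. Statements like (i) and (ii) of Theorem 1.2 are known from [4, 13, 21]. The new content is (iii), together with Theorems 1.3 and 1.5.

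These results have relatives in other subjects. Solenoids occur among the invariant sets of generic Hamiltonian flows [14], with no claim that they minimize the action. Universal adding machines occur for generic homeomorphisms [1]. Theorem 1.3 is in the spirit of Alpern's theorem on generic volume preserving homeomorphisms [2], and of the results of Morris [16] and of van Enter and Miękisz [7] on generic optimal invariant measures. In the last two works the cost is an arbitrary continuous function of the whole trajectory. Here it depends only on $(v,v')$, it is convex in $v'$, and perturbations must be small with almost two derivatives.

## 2. Auxiliary results

For a function $S:\mathbb R^n\to\mathbb R$ put

$$
\Delta_S(s,t,v)=I^f(s,t,v)-(t-s)\mu(f)-S(v(t))+S(v(s)).
$$

The following facts are proved in [20]. They are stated in [21, Section 1 and Propositions 2.2–2.4, 2.6, 2.13], where our $S^f$ is denoted by $-\pi^f$.

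**Proposition 2.1.** *Let $f\in\mathfrak A$.*

*(a) Good functions exist and are bounded. There is a continuous function $S^f$ such that $\Delta_{S^f}\ge0$ for all a.c. functions.*

*(b) For each $K$ there are a number $M$ and a neighborhood $\mathcal U$ of $f$ such that $|v|\le M$ whenever $T\ge1$, $|v(0)|,|v(T)|\le K$, and $v:[0,T]\to\mathbb R^n$ is $1$-optimal for some $g\in\mathcal U$.*

*(c) The function $U^f$ is continuous. Let $g_j\to f$ in $\mathfrak A$ and fix $T>0$. Then $U^{g_j}(T,\cdot,\cdot)\to U^f(T,\cdot,\cdot)$ locally uniformly. Moreover, $I^{g_j}(0,T,v_j)-I^f(0,T,v_j)\to0$ whenever $I^{g_j}(0,T,v_j)$ is bounded.*

*(d) The sublevel sets of $I^f(0,T,\cdot)$ are compact in the uniform topology.*

**Lemma 2.2.** *Let $g_j\to f$ in $\mathfrak A$, $\delta_j\to0$ and $s_j,t_j\to\infty$. Let $v_j:[-s_j,t_j]\to\mathbb R^n$ be $\delta_j$-optimal for $g_j$, with end points in a fixed bounded set. Then a subsequence converges locally uniformly to an element of $\mathcal E(f)$.*

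*Proof.* By (b) the functions $v_j$ are uniformly bounded. Their restrictions to $[-N,N]$ are $\delta_j$-optimal, so (c) gives
$$I^f(-N,N,v_j)\le U^f(2N,v_j(-N),v_j(N))+o(1).$$
Now use (d), the continuity of $U^f$ and a diagonal argument. ∎

**Lemma 2.3.** *For $f\in\mathfrak A$ the set $\mathcal E(f)$ is nonempty, compact and shift invariant. For every open $\mathcal N\subset\mathcal C$ the set $\{g\in\mathfrak A:\mathcal E(g)\subset\mathcal N\}$ is open. If $v$ is good and $t_j\to\infty$, then a subsequence of $\sigma_{t_j}v$ converges locally uniformly to some $w\in\mathcal E(f)$ with $\Delta_{S^f}(\cdot,\cdot,w)\equiv0$.*

*Proof.* Let $w\in\mathcal E(g)$. Comparison with a function that goes to the origin, rests there and returns gives $I^g(s,t,w)\le(t-s)g(0,0)+C(w,g)$ for $t-s\ge2$. By (A2), the set of $t$ with $\psi(|w(t)|)\le g(0,0)+a+1$ is therefore unbounded above and below. Hence Lemma 2.2 applies to suitable restrictions of any sequence $w_j\in\mathcal E(g_j)$ with $g_j\to f$. This proves the compactness and the openness. Invariance is clear.

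If $v$ is good, then $\Delta_{S^f}(s,t,v)$ is nonnegative, additive and bounded. It therefore tends to zero as $s\to\infty$, uniformly in $t>s$. Since $v$ is $\Delta_{S^f}(s,t,v)$-optimal on $[s,t]$, the last assertion follows from Lemma 2.2 and (d). It also shows that $\mathcal E(f)$ is nonempty. ∎

**Lemma 2.4.** *Let $f\in\mathfrak A$, and suppose that the shift flow on $\mathcal E(f)$ is minimal. Then Theorem 1.2(ii) holds with $H(f)=\{w(0):w\in\mathcal E(f)\}$.*

*Proof.* The limits of the shifts of a good function form a nonempty closed invariant subset of $\mathcal E(f)$, hence all of $\mathcal E(f)$. This gives the first assertion.

By minimality and compactness there is $l$ such that $w([0,l])$ is $\varepsilon/2$-dense in $H(f)$ for every $w\in\mathcal E(f)$. Suppose that no $l_0,\delta,\mathcal U$ are suitable. Then there are functions $v_j$ as in Lemma 2.2 with $\operatorname{dist}(H(f),v_j([0,l]))>\varepsilon$. A limit of these functions contradicts the choice of $l$. ∎

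Call $f\in\mathfrak A\cap C^\infty$ *regular* if $f_{uu}$ is positive definite and (A2) holds with a constant smaller than $a$. When $\mathfrak X=\overline{\mathfrak M}_r$ we also require $f\in\mathfrak M$.

**Lemma 2.5.** *Regular integrands are dense in $\mathfrak X$.*

*Proof.* Let $f\in\mathfrak A_r$, $F=f+a+1$ and $0<\eta<1/2$. Fix a locally finite smooth partition of unity $\{\chi_i\}$ on $\mathbb R^n$ with compact supports. By (A3) there are mollifications $F_i$ of $F$, with radii less than $\eta$, such that $|F_i-F|\le\eta F$ on $\operatorname{supp}\chi_i\times\mathbb R^n$. Put

$$
g=(1+2\eta)\sum_i\chi_i(x)F_i(x,u)-a-1+\eta\sqrt{1+|u|^2}.
$$

Then $g$ is smooth, $g_{uu}$ is positive definite and $g\ge f+\eta$. On a given strip only finitely many $F_i$ occur. They are comparable to $F$ and have uniformly continuous logarithms there, so $g$ satisfies (A3). Since $\sqrt{1+|u|^2}\le CF$, we have $g\to f$ in $\mathfrak A_r$ as $\eta\to0$.

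Suppose that $f\in\mathfrak M$. Write $\sum\chi_iF_i=F+\sum\chi_i(F_i-F)$. Both $|F_i-F|$ and $|DF_i|$ are at most $\phi_2(|x|+1)(1+\phi_0(|u|+1))$. Hence $g$ satisfies (1.2) with $\phi_0(\cdot+1)$ in place of $\phi_0$, with $(1+c_0)/2$ in place of $c_0$, and with larger $\phi_1,\phi_2$. ∎

For regular $f$ the Hamiltonian $f^*(x,p)=\max_u(p\cdot u-f(x,u))$ is smooth, and $f^*_{pp}$ is positive definite.

## 3. Structure of the proofs

Suppose that $S$ is smooth and $f(x,u)-DS(x)\cdot u\ge\mu(f)$. A motion along which equality holds obeys the feedback law $v'=f^*_p(v,DS(v))$.

Lemma 4.2 shows that near such a motion the feedback law can be changed by $O(\delta)$, on the spatial scale $\delta$, through a perturbation of $f$ of size $\delta^2$ with bounded second derivatives. This perturbation tends to zero in $C^r$ when $r<2$. Seen at the scale $\delta$, however, the change in the transversal dynamics is arbitrary.

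We use this freedom in three ways.

1. We close an almost returning orbit, or replace a steady state by a small circle. This proves Theorem 1.1.
2. For $n\ge3$ we replace a closed turnpike by one that winds $k!$ times along it. A generic integrand is very close to such integrands for every $k$, and this produces the solenoid.
3. We insert a horseshoe whose two branches take times $P\pm\delta$, where $P$ is the old period. A choice of branches then follows any sufficiently slow drift of the phase. This lets us approximate a generic flow and a generic integrand simultaneously, and proves Theorem 1.3.

## 4. Perturbation lemmas

Write $\mathbb T_P=\mathbb R/P\mathbb Z$. A *model* of period $P$ is a pair $(f,\gamma)$, where $f$ is regular and $\gamma:\mathbb T_P\to\mathbb R^n$ is a smooth embedding with image $\Gamma$, such that

$$
f(x,u)\ge\mu+DS(x)\cdot u+W(x)\qquad\text{for a.e. $x$ and all $u$}, \tag{4.1}
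$$

with equality at the points $(\gamma(t),\gamma'(t))$. Here $\mu$ is a number, $S$ is locally Lipschitz and smooth near $\Gamma$, and $W\ge0$ is continuous and vanishes exactly on $\Gamma$.

Inequality (4.1) says that $f^*(x,DS)+\mu+W\le0$ a.e. Since $f^*$ is convex in $p$, the mollifications of $S$ satisfy this inequality everywhere, up to errors that tend to zero locally uniformly. Thus (4.1) may be integrated along any a.c. function. Good functions are bounded, so it follows that $\mu=\mu(f)$, that $\gamma$ is good, and that $\Delta_S(s,t,v)\ge\int_s^tW(v)$ for every a.c. $v$.

The next proof uses a slow change of phase, as does [21, Lemma 4.4].

**Lemma 4.1.** *If $(f,\gamma)$ is a model, then $\mathcal E(f)=\{\sigma_t\gamma:t\in\mathbb T_P\}$.*

*Proof.* The shifts of $\gamma$ are optimal because $\Delta_S$ vanishes on them. Let $v\in\mathcal E(f)$. Comparison with a function that goes to $\Gamma$, follows $\gamma$ and returns shows that $\Delta_S(s,t,v)$ is bounded. Hence $\int_{\mathbb R}W(v)<\infty$, and there are $s_j\to-\infty$ and $t_j\to\infty$ such that $v(s_j)$ and $v(t_j)$ approach $\Gamma$.

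Join these two points on $[s_j,t_j]$ by $w_j(t)=\gamma(c_j+\lambda_jt)+e_j(t)$. Here $|\lambda_j-1|\le P/(t_j-s_j)$, and $e_j$ is supported in the first and last unit intervals, with $e_j,e_j'\to0$ uniformly. For $x$ near $\Gamma$ the function $f-\mu-DS\cdot u$ is smooth and nonnegative, and it vanishes at $(\gamma,\gamma')$. Therefore

$$
\Delta_S(s_j,t_j,v)\le\Delta_S(s_j,t_j,w_j)\le C(t_j-s_j)|\lambda_j-1|^2+o(1)\to0.
$$

So $\Delta_S$ vanishes on $v$, and $v$ lies in $\Gamma$. By strict convexity $v'=f^*_p(v,DS(v))$, so $v$ is a shift of $\gamma$. ∎

In the rest of this section $f$ is a fixed regular integrand, $\mu=\mu(f)$, and the other data depend on a small number $\delta>0$. All bounds in the hypotheses are uniform in $\delta$. The bounds in the conclusions, and the required smallness of $\delta$, depend only on those bounds and on $f$. In particular they do not depend on the periods of the curves.

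For a smooth function $F$ we write $F=O_*(\delta^m)$ if $|D^iF|\le C\delta^{m-i}$ for $i=0,1,2$. If $h=O_*(\delta^2)$ on $\mathbb R^{2n}$, interpolation gives

$$
\|h\|_{C^r}\le C\delta^{2-r}. \tag{4.2}
$$

If also $(f+h)_{uu}$ is positive definite, then $f+h$ is regular for small $\delta$ and tends to $f$ in $\mathfrak X$. The assumption $r<2$ is used only through (4.2).

**Lemma 4.2.** *Let $\Gamma$ be a closed curve in a fixed ball, and let $N$ be its open $\delta$-neighborhood. Let $S:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and let $Y$ be a smooth vector field on $N$. Assume that:*

*(a) $f^*(x,DS)+\mu\le C_0\delta^2$ a.e. in $\mathbb R^n$;*

*(b) on $N$ the function $S$ is smooth, its derivatives of orders $1,2,3$ are bounded, and $f^*(x,DS)+\mu=O(\delta^2)$;*

*(c) $Y-X=O_*(\delta)$ on $N$, where $X=f^*_p(x,DS)$, and $\Gamma$ is the image of a nonconstant periodic solution $\gamma$ of $\gamma'=Y(\gamma)$.*

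*Then for small $\delta$ there is a model $(f+h,\gamma)$ with $h=O_*(\delta^2)$. If $Y=X$, then $h$ depends only on $x$ and is constant outside a compact set.*

*Proof.* Put $F(x,u)=f(x,u)-\mu-DS(x)\cdot u$. For $x\in N$ the minimum of $F(x,\cdot)$ is attained at $X(x)$ and equals $-f^*(x,DS)-\mu$. This function is $O(\delta^2)$ and has bounded second derivatives. It is therefore $O_*(\delta^2)$ on the $3\delta/4$-neighborhood $N'$ of $\Gamma$. Taylor's formula in $u$, with integral remainder, and (c) give

$$
F(x,Y(x))=O_*(\delta^2),\qquad b(x):=F_u(x,Y(x))=O_*(\delta)\qquad\text{on }N'.
$$

Fix a smooth function $\beta$ on $\mathbb R^n$ that is supported in the unit ball and equals $1$ near $0$. For $B\ge1$ and $x\in N'$ put

$$
\Lambda(x,u)=F(x,Y(x))+b(x)\cdot(u-Y(x))\,\beta\Big(\frac{u-Y(x)}{B\delta}\Big).
$$

Then $|\Lambda_{uu}|\le C/B$ with $C$ independent of $B$, and $\Lambda_{uu}=0$ for $|u-Y(x)|\ge B\delta$. We can therefore fix $B$ so that, when $B\delta\le1$, the matrix $f_{uu}-s\Lambda_{uu}$ is positive definite for all $s\in[0,1]$. With this $B$ we have $\Lambda=O_*(\delta^2)$ on $N'\times\mathbb R^n$.

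The function $F-\Lambda$ is convex in $u$, and it vanishes together with its $u$-gradient at $u=Y(x)$. Hence $F-\Lambda\ge0$.

Choose $\chi=O_*(1)$ with values in $[0,1]$, compactly supported in $N'$ and equal to $1$ near $\Gamma$. Choose a smooth $W\ge0$ that vanishes exactly on $\Gamma$ and is constant outside a compact set. After multiplication by a small number we have $W=O_*(\delta^2)$. Put

$$
h=-\chi\Lambda+C_0\delta^2(1-\chi)+W.
$$

Then $h=O_*(\delta^2)$ and $(f+h)_{uu}$ is positive definite. By (a),

$$
F+h=\chi(F-\Lambda)+(1-\chi)(F+C_0\delta^2)+W\ge W
$$

for a.e. $x$ and all $u$, with equality at $(\gamma,\gamma')$. This is (4.1) for $f+h$. If $Y=X$, then $b=0$, and $h$ does not depend on $u$. ∎

A smooth curve $\xi:\mathbb T_Q\to\mathbb R^n$ is a *$\delta$-loop* if $\xi$ and each of its derivatives are bounded, $|\xi'|$ is bounded away from zero, and the map $(\tau,z)\mapsto x=\xi(\tau)+z$ is injective on $\{z\perp\xi'(\tau),\ |z|<4\delta\}$. The image of this map is the *tube* of $\xi$. For small $\delta$, the coordinates $\tau$ and $z$ are smooth functions of $x$ with bounded derivatives, $|z|$ is the distance to the curve, and

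$$
D|z|^2=2z,\qquad D\tau=\frac{\xi'}{|\xi'|^2-z\cdot\xi''}. \tag{4.3}
$$

There is $t_0>0$, depending only on the bounds for $\xi'$ and $\xi''$, such that for small $\delta$ the injectivity follows from the condition

$$
|\xi(t)-\xi(s)|\ge8\delta\qquad\text{whenever $s,t$ are at distance at least $t_0$ in }\mathbb T_Q. \tag{4.4}
$$

Indeed, two representations of a point $x$ would then have parameters closer than $t_0$. Both would be critical points of $|x-\xi(\cdot)|^2$, which is strictly convex between them.

Fix a smooth function $\omega\ge0$ that equals $0$ on $[0,2]$ and $1$ on $[3,\infty)$.

**Lemma 4.3.** *Let $S$ be locally Lipschitz, with $f^*(x,DS)+\mu\le0$ a.e. Let $\xi$ be a $\delta$-loop, and let $R$ be a smooth function on its tube with bounded derivatives of orders $1,2,3$. Assume that in the tube*

$$
R-S=O(\delta^2),\qquad f^*(x,DR)+\mu=O(\delta^2),\qquad f^*_p(x,DR)=\xi'(\tau)+O(\delta). \tag{4.5}
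$$

*Then for small $\delta$ there is a model $(f+V,\gamma)$, where $V=V(x)=O_*(\delta^2)$ is constant outside a compact set. The curve $\gamma$ lies in $\{|z|\le\delta\}$ and goes once around the tube, and $\frac d{dt}\tau(\gamma(t))=1+O(\delta)$.*

*Proof.* Put $R_1=R-A|z|^2$ and $X=f^*_p(x,DR_1)=f^*_p(x,DR-2Az)$. Suppose that $A\delta\le1$. Since $z\perp\xi'(\tau)$ and $f^*_{pp}$ is positive definite, we have

$$
X\cdot z\le C\delta^2-cA\delta^2\qquad\text{for }|z|=\delta,
$$

with $C,c>0$ independent of $A$. Fix $A>C/c$. Then $\{|z|\le\delta\}$ is forward invariant under $X$, and $D\tau\cdot X=1+O(\delta)$ by (4.3). The first return map sends a normal disc of radius $\delta$ into itself. Brouwer's theorem gives a periodic orbit $\gamma$ with the stated properties.

Choose $A_1$ so that $|R_1-S|\le A_1\delta^2$ in the tube, and put $\phi=A_1\delta^2\omega(|z|/\delta)$. Define

$$
S_1=\max\{R_1-\phi,\ \min\{S,\,R_1+\phi\}\} \tag{4.6}
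$$

in the tube, and $S_1=S$ outside it. Then $S_1=S$ for $|z|\ge3\delta$, so $S_1$ is locally Lipschitz. Also $S_1=R_1$ for $|z|\le2\delta$, and this set contains the $\delta$-neighborhood of $\gamma$.

At almost every point, $DS_1$ equals either $DS$ or $DR+\lambda z$ with $\lambda=O(1)$. By (4.5),

$$
f^*(x,DR+\lambda z)+\mu=\lambda\,\xi'(\tau)\cdot z+O(\delta^2)=O(\delta^2).
$$

Lemma 4.2 now applies to $S_1$ and $Y=X$. ∎

## 5. Proof of Theorem 1.1

By Lemmas 2.5 and 4.1 and by (4.2), it suffices to prove the following result.

**Lemma 5.1.** *Let $f$ be regular. For a sequence $\delta\to0$ there are models $(f+h,\gamma)$ with $h=O_*(\delta^2)$. If $\mu(f)<\min_xf(x,0)$, then $h$ can be taken to depend only on $x$ and to be constant outside a compact set.*

*Proof.* Let $S=S^f$ and $\mu=\mu(f)$. Applying $\Delta_S\ge0$ to straight segments shows that $S$ is locally Lipschitz and that $f^*(x,DS)+\mu\le0$ a.e.

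By Lemma 2.3 there is $w\in\mathcal E(f)$ on which $\Delta_S$ vanishes. Minimizers of autonomous superlinear integrands that are smooth and convex in $u$ are locally Lipschitz [3]. Hence $w$ is a smooth solution of the Euler–Lagrange equation. With $p=f_u(w,w')$, the pair $(w,p)$ solves Hamilton's equations for $f^*$. By conservation of energy, $w$, $p$ and each of their derivatives are bounded.

We need two standard estimates, due to Mather [15] and Fathi [8]. Let $|e|\le1$. Apply $\Delta_S\ge0$ to $w(s)+(1-|s-t|)e$, first on $[t-1,t]$ and then on $[t,t+1]$. The first variation formula gives

$$
|S(w(t)+e)-S(w(t))-p(t)\cdot e|\le C|e|^2. \tag{5.1}
$$

In particular $\pi(t):=S(w(t))$ satisfies $\pi'=p\cdot w'$. Since also $\pi'=f(w,w')-\mu$, we get $f^*(w,p)=-\mu$.

Using (5.1) at two times $s,t$ gives
$$|(p(t)-p(s))\cdot e|\le C(|w(t)-w(s)|^2+|e|^2)$$
when $|e|$ and $|w(t)-w(s)|$ are at most $1/2$. Hence, for some $L$,

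$$
|p(t)-p(s)|+|w'(t)-w'(s)|\le L|w(t)-w(s)|. \tag{5.2}
$$

By Gronwall's inequality, for all real $s,t,t'$,

$$
|w(t+t')-w(s+t')|\le e^{L|t'|}|w(t)-w(s)|. \tag{5.3}
$$

*Case 1: $\inf|w'|=0$.* Replacing $w$ by a limit of its shifts, we may assume that $w'(0)=0$. By (5.2), $(w,p)$ is then a constant $(x_0,p_0)$. Thus $\mu=f(x_0,0)$, and this case cannot occur when $\mu<\min f(\cdot,0)$.

The function $f^*+\mu$ vanishes together with its gradient at $(x_0,p_0)$. Put
$$R_1(x)=S(x_0)+p_0\cdot(x-x_0),\qquad \phi=A_1\delta^2\omega(|x-x_0|/\delta).$$
By (5.1) we can fix $A_1$ so that $|R_1-S|\le A_1\delta^2$ for $|x-x_0|<4\delta$. Define $S_1$ by (4.6) in this ball, and $S_1=S$ outside it.

Let $Y$ be the field of unit angular velocity in one coordinate plane, centered at $x_0$. Let $\Gamma$ be its circular orbit of radius $\delta$ with center $x_0$. Conditions (a) and (b) of Lemma 4.2 hold for $S_1$, because $f^*(x,p_0+O(\delta))+\mu=O(\delta^2)$ in the ball. Condition (c) holds because $Y$ and $f^*_p(x,p_0)$ are fixed smooth fields that vanish at $x_0$. Lemma 4.2 gives the model.

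*Case 2: $|w'|\ge c>0$.* We shall apply Lemma 4.3. Suppose first that $w$ is injective. Let $t_0$ be as in (4.4) for curves whose first two derivatives are close to those of $w$. Fix $t_1\in(0,t_0/3)$ so small that $e^{Lt_1}\le1.1$ and $|w(t)-w(s)|\ge c|t-s|/2$ for $|t-s|\le10t_1$. The number

$$
d=\min\{|w(t)-w(s)|:\ 0\le s,\ s+t_1\le t\le T\}
$$

is positive and tends to zero as $T\to\infty$. After a shift of time the minimum is attained at a pair $(0,Q)$, and $Q>10t_1$ for large $T$. Thus

$$
|w(Q)-w(0)|=d,\qquad |w(t)-w(s)|\ge d\quad\text{for } s,t\in[0,Q],\ |t-s|\ge t_1. \tag{5.4}
$$

Let $\beta$ be a translate of a fixed smooth function with values in $[0,1]$, equal to $0$ for $t\le Q-t_1$ and to $1$ near $Q$. For a smooth function $G$ on $\mathbb R$ put

$$
\bar G(t)=(1-\beta(t))G(t)+\beta(t)G(t-Q),\qquad t\in[0,Q].
$$

This defines a smooth function on $\mathbb T_Q$. Put $\xi=\bar w$ and $\delta=d/24$.

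We check (4.4). Let $s,t\in[0,Q]$ be at distance at least $3t_1$ in $\mathbb T_Q$. If neither lies in $[Q-t_1,Q]$, then $|\xi(t)-\xi(s)|\ge d$. Suppose that $t\in[Q-t_1,Q]$. Then $\xi(s)=w(s)$, and (5.3), (5.4) give

$$
|w(s)-w(t)|\ge d,\qquad |w(s)-w(t-Q)|\ge\frac{|w(s+Q-t)-w(0)|}{1.1}\ge\frac d{1.1}.
$$

The point $\xi(t)$ lies on the segment from $w(t)$ to $w(t-Q)$, whose length is at most $1.1d$. Hence $|\xi(t)-\xi(s)|\ge d/1.1-0.55d\ge8\delta$. So $\xi$ is a $\delta$-loop.

In its tube put $R(x)=\bar\pi(\tau)+\bar p(\tau)\cdot z$. For $t\in[Q-t_1,Q]$ let the indices $1,2$ denote values at $t$ and $t-Q$. By (5.2) and (5.3), the differences $w_2-w_1$, $p_2-p_1$ and $w_2'-w_1'$ are $O(\delta)$. Therefore $(\xi,\bar p)$ solves Hamilton's equations up to $O(\delta)$. Also $f^*(\xi,\bar p)+\mu=O(\delta^2)$, since $f^*+\mu$ vanishes at both points $(w_i,p_i)$. From (5.1) we get $R-S=O(\delta^2)$ and

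$$
\bar\pi'-\bar p\cdot\xi'=\beta(1-\beta)(p_2-p_1)\cdot(w_2'-w_1')+\beta'\big(\pi_2-\pi_1-\bar p\cdot(w_2-w_1)\big)=O(\delta^2).
$$

The same estimates hold for $t\le Q-t_1$, where $\beta=0$. Finally,
$$DR=\bar p+(\bar\pi'-\bar p\cdot\xi'+\bar p'\cdot z)D\tau.$$
Expanding $f^*$ at $(\xi(\tau),\bar p(\tau))$ we obtain

$$
f^*(x,DR)+\mu=f^*_x\cdot z+(\bar p'\cdot z)(f^*_p\cdot D\tau)+O(\delta^2)=O(\delta^2),
$$

because $\bar p'=-f^*_x+O(\delta)$ and $f^*_p\cdot D\tau=1+O(\delta)$. The third relation in (4.5) follows from $DR=\bar p+O(\delta)$. Lemma 4.3 gives the model.

If $w$ is not injective, then by (5.3) it is periodic and is an embedding over its least period. It is then a $\delta$-loop for all small $\delta$, and the same computation applies with $\beta=0$. ∎

## 6. Proof of Theorem 1.2

Let $(f,\gamma)$ be a model of period $P$. The normal bundle of $\Gamma$ is orientable, hence trivial. We fix tubular coordinates

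$$
x=\Xi(\theta,y)=\gamma(\theta)+E(\theta)y,\qquad \theta\in\mathbb T_P,\quad y\in\mathbb R^{n-1}\text{ small},
$$

where $E$ is an orthonormal normal frame. They cover an open neighborhood $\mathcal T$ of $\Gamma$. Near $\Gamma$ the function $f^*(x,DS)+\mu$ is smooth and nonpositive, and it vanishes on $\Gamma$. Hence

$$
f^*(x,DS)+\mu=O(|y|^2),\qquad f^*_p(x,DS)=\gamma'(\theta)+O(|y|). \tag{6.1}
$$

For $n\ge3$, call the model a *$k$-model* if $\gamma$ is uniformly within $1/k$ of a continuous function with period $P/k!$. For $n=2$, every model is called a $k$-model.

**Lemma 6.1.** *Let $n\ge3$ and $k\ge1$, and let $(f,\gamma)$ be a model. For all small $\delta$ there is a $k$-model $(f+V,\gamma_\delta)$, where $V=V(x)=O_*(\delta^2)$ is constant outside a compact set.*

*Proof.* Put $Q=k!P$ and

$$
\xi(t)=\Xi\big(t,\ B\delta\,(\cos(2\pi t/Q),\ \sin(2\pi t/Q),\ 0,\dots,0)\big),\qquad t\in\mathbb T_Q.
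$$

The map $\Xi$ is bi-Lipschitz near $y=0$. So (4.4) holds for small $\delta$ if the constant $B$ is large enough. By (6.1), Lemma 4.3 applies with $R=S$.

The resulting curve $\gamma_\delta$ has period $Q_\delta=Q+O(\delta)$. After a shift, it is uniformly within $O(\delta)$ of $\gamma(tQ/Q_\delta)$, which has period $Q_\delta/k!$. ∎

**Construction of the set $\mathcal F$.** For a model $(g,\gamma)$ and $k\ge1$, let $\mathcal N(\gamma,k)$ be the set of all $v\in\mathcal C$ such that $v([0,1])\subset\mathcal T$ and

$$
\text{the increment of a lift of $\theta(v(s))$ over $0\le s\le1$ lies in }(1/2,\,3/2), \tag{6.2}
$$

$$
\rho(\sigma_tv,\ \sigma_{t+\theta(v(0))}\gamma)<1/k\qquad\text{for }|t|\le P. \tag{6.3}
$$

This set is open, and it contains $\mathcal E(g)$ by Lemma 4.1. Let $\mathcal F_k$ be the set of $f\in\mathfrak X$ such that $\mathcal E(f)\subset\mathcal N(\gamma,k)$ for some $k$-model $(g,\gamma)$. It is open by Lemma 2.3, and dense by Lemmas 2.5, 5.1 and 6.1. Put $\mathcal F=\bigcap_k\mathcal F_k$.

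Fix $f\in\mathcal F$, and let $\gamma_k,P_k,\theta_k,\mathcal T_k$ be the corresponding objects.

*Proof of (i) and (ii).* Let $v,w\in\mathcal E(f)$. By (6.3),

$$
\rho(\sigma_tv,w)<2/k\qquad\text{if }|t|\le P_k\text{ and }t+\theta_k(v(0))=\theta_k(w(0)). \tag{6.4}
$$

Such a $t$ always exists, so the shift flow is minimal. If $v(0)=w(0)$ we may take $t=0$ for every $k$, so $v=w$. By compactness, $v\mapsto v(0)$ is a homeomorphism onto its image.

Let $G$ be a $1$-Lipschitz function on $\mathcal C$. By (6.3), the average of $G(\sigma_tv)$ over $0\le t\le P_k$ is within $1/k$ of a number that does not depend on $v\in\mathcal E(f)$. So all invariant probability measures give $G$ the same integral. This proves (i), and (ii) follows from Lemma 2.4.

*Proof of (iii).* We average the first phase, following Schwartzman [17]. On the open set $\mathcal N=\mathcal N(\gamma_1,1)$ define

$$
\Theta(v)=\frac1{P_1}\int_0^1\theta_1(v(s))\,ds+\text{const}\ \in\mathbb R/\mathbb Z,
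$$

using a continuous lift of $\theta_1(v(s))$. Choose the constant so that $\Theta(v_0)=0$ for a fixed $v_0\in\mathcal E(f)$. The map $\Theta$ is continuous. By (6.2),

$$
\frac d{dt}\Theta(\sigma_tv)>\frac1{2P_1}\qquad\text{as long as }\sigma_tv\in\mathcal N. \tag{6.5}
$$

By (6.3), every shift of $\gamma_k$ is within $1/k$ of the compact set $\mathcal E(f)$. For large $k$ all these shifts therefore lie in $\mathcal N$. By (6.5), the map $t\mapsto\Theta(\sigma_t\gamma_k)$ is a covering $\mathbb T_{P_k}\to\mathbb R/\mathbb Z$. Its degree $q_k\ge1$ is the winding number of $\gamma_k$ in $\mathcal T_1$.

If $n=2$, then $\gamma_k$ is a simple closed curve in an annulus, so $q_k=1$. If $n\ge3$ and $k$ is large, then $\mathcal T_1$ contains the $2/k$-neighborhood of $H(f)$. So $\gamma_k$ is homotopic in $\mathcal T_1$ to a curve traversed $k!$ times, and $k!$ divides $q_k$.

Lift the covering to a homeomorphism $\Psi_k:\mathbb T_{P_k}\to\mathbb R/q_k\mathbb Z$. By (6.5) its inverse is $2P_1$-Lipschitz. By (6.3), the continuity of $\Theta$ and the compactness of $\mathcal E(f)$,

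$$
\Theta(v)=\Psi_k(\theta_k(v(0)))+e_k(v)\pmod 1,\qquad v\in\mathcal E(f),
$$

where the real functions $e_k$ are continuous and tend to zero uniformly. Denote the right-hand side, taken modulo $q_k$, by $\Theta_k(v)$. Then $\Theta_k:\mathcal E(f)\to\mathbb R/q_k\mathbb Z$ is a continuous lift of $\Theta$.

These lifts separate points. Indeed, if $\Theta_k(v)=\Theta_k(w)$ for all large $k$, then (6.4) holds with numbers $t=t_k\to0$, and so $v=w$.

For $n=2$ we have $\Theta_k=\Theta$. So $\Theta$ is injective on $\mathcal E(f)$, and it is onto $\mathbb R/\mathbb Z$ by (6.5). Hence $H(f)$ is a Jordan curve.

Let $n\ge3$. Every positive integer $m$ divides $q_k$ for large $k$. So $\Theta$ has a continuous lift $\Theta^{(m)}:\mathcal E(f)\to\mathbb R/m\mathbb Z$ with $\Theta^{(m)}(v_0)=0$. The set $\mathcal E(f)$ is the closure of an orbit, hence connected, and so this lift is unique. By uniqueness the maps $\Theta^{(m)}$ are compatible, and they define a continuous map $\mathcal E(f)\to\Sigma$.

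This map is injective, because $\Theta^{(q_k)}-\Theta_k$ is constant. Each $\Theta^{(m)}$ is onto by (6.5), so the image is dense. The image is also compact. Thus the map is a homeomorphism onto $\Sigma$. ∎

## 7. Proof of Theorem 1.3

In this section $n\ge3$. Distances on circles are denoted by $|\cdot|$. For $0<\eta\le1/2$, an *$\eta$-covering* is a Lipschitz map $\vartheta:\mathbb T_Q\to\mathbb T_P$ with $|\vartheta'-1|\le\eta$ a.e.

**Lemma 7.1.** *Let $(f,\gamma)$ be a model of period $P$, let $\mathcal U$ be a neighborhood of $f$ in $\mathfrak X$, and let $\varepsilon>0$. There is $\eta>0$ with the following property. For every $Q$ and every $\eta$-covering $\vartheta:\mathbb T_Q\to\mathbb T_P$ there is a model $(f_1,\gamma_1)$ of period $Q$ with $f_1\in\mathcal U$ and $|\gamma_1-\gamma\circ\vartheta|\le\varepsilon$.*

*Proof.* Fix a smooth field $Z(\theta,y)$ on $\mathbb R^{n-1}$, depending on $\theta\in\mathbb T_P$, that is supported in $|y|<1$ and vanishes for $\theta\in[0,P/2]$. Choose it so that the period map $G$ of $dy/d\theta=Z$ has a horseshoe [18]. This is possible because Smale's planar horseshoe map is the end of a compactly supported isotopy. For $n>3$ one multiplies the planar field by a cutoff in the other variables.

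We use only the following consequence. There are disjoint compact sets $D_{+1},D_{-1}$ in the open unit ball such that, for each $q$-periodic sequence of signs $(e_i)$, some point $y$ satisfies $G^qy=y$ and $G^iy\in D_{e_i}$ for all $i$.

Let $\zeta(\theta,y)=\zeta_1(\theta)\zeta_2(y)$ be smooth, where $\zeta_1$ is supported in $(0,P/2)$ and has integral $1$, and $\zeta_2=\pm1$ on $D_{\pm1}$. In the coordinates $x=\Xi(\theta,\delta y)$, $|y|<2$, define a field $Y$ by

$$
\theta'=\frac{\lambda}{1+\delta\zeta(\theta,y)},\qquad y'=\theta'Z(\theta,y),
$$

where $\lambda$ is a constant with $|\lambda-1|\le8\delta/P$. In the original variables,
$$Y=\theta'\,\big(\gamma'(\theta)+\delta E'(\theta)y+\delta E(\theta)Z\big).$$
Hence $Y-\gamma'(\theta)=O_*(\delta)$, uniformly in $\lambda$. By (6.1), Lemma 4.2 applies to every periodic orbit of $Y$ in $|y|<1$, with uniform constants.

Take $\delta$ so small that all the resulting integrands lie in $\mathcal U$, and put $\eta=\delta/(2P)$. A turn that starts at $\theta=0$, $y\in D_{\pm1}$ takes time $(P\pm\delta)/\lambda$.

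Let $\vartheta$ be an $\eta$-covering of degree $q$. After a shift of time its lift satisfies $\vartheta(0)=0$. The numbers $t_i=\vartheta^{-1}(iP)$ satisfy $t_q=Q$ and $|t_{i+1}-t_i-P|\le\delta$. Define $s_0=0$ and
$$s_{i+1}=s_i+P+\delta e_i,\qquad 0\le i<q,$$
where $e_i=1$ if $s_i\le t_i$ and $e_i=-1$ otherwise. By induction, $|s_i-t_i|\le2\delta$.

If the word $e_0\dots e_{q-1}$ is a repetition of a shorter word, then $\sum_je_j\exp(2\pi\sqrt{-1}\,j/q)=0$. In that case we reverse the last sign, which makes the sum nonzero. The periodic extension of the word then has least period $q$, and $|s_i-t_i|\le4\delta$ for $0\le i\le q$.

Put $\lambda=s_q/Q$. This is allowed because $Q\ge P/2$. The orbit $\gamma_1$ with itinerary $(e_i)$ has least period $s_q/\lambda=Q$. It completes its $i$-th turn at time $s_i/\lambda$, and $|s_i/\lambda-t_i|\le8\delta$ for $0\le i\le q$. Hence $|\gamma_1-\gamma\circ\vartheta|\le C\delta$, with $C$ independent of $\vartheta$ and $Q$. It remains to require $C\delta\le\varepsilon$. ∎

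A *clock* of period $P$ is an isomorphism of probability spaces $\kappa:[0,1]\to\mathbb T_P$, where both spaces carry normalized Lebesgue measure. It defines the flow $\Phi^\kappa_t=\kappa^{-1}(\kappa(\cdot)+t)$ in $\mathrm{Fl}$.

**Lemma 7.2.** *(a) For every $Q_0$, the flows of clocks of period at least $Q_0$ are dense in $\mathrm{Fl}$.*

*Now let $\kappa$ be a clock of period $P$, and let $\varepsilon>0$.*

*(b) For every neighborhood $\mathcal O$ of $\Phi^\kappa$ there is $\eta>0$ with the following property. For every $\eta$-covering $\vartheta:\mathbb T_Q\to\mathbb T_P$ there is a clock $\kappa_1$ of period $Q$ with $\Phi^{\kappa_1}\in\mathcal O$ and $|\vartheta\circ\kappa_1-\kappa|\le\varepsilon$ a.e.*

*(c) For every $\eta\in(0,1/2]$ there are a number $Q_0$ and a neighborhood $\mathcal O$ of $\Phi^\kappa$ with the following property. For every clock $\kappa_1$ of period $Q\ge Q_0$ with $\Phi^{\kappa_1}\in\mathcal O$ there is an $\eta$-covering $\vartheta:\mathbb T_Q\to\mathbb T_P$ with $\int_0^1|\vartheta\circ\kappa_1-\kappa|\le\varepsilon$.*

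*Proof.* (a) Every flow is a limit of aperiodic ones. To see this, take its product with an aperiodic flow. Transport the product by an isomorphism $[0,1]^2\to[0,1]$ that maps $J\times[0,1]$ onto $J$ for all dyadic intervals $J$ of a given high order.

We now use Rokhlin's lemma for aperiodic flows [12]. It states that for all $P,\varepsilon>0$ some set of measure greater than $1-\varepsilon$ is a product $B\times[0,P)$ on which the flow translates the second coordinate. Identify the top of this tower with its base. On the complement, put the product of an identity flow and the rotation of $\mathbb T_P$. For $|t|\le1$ this changes the time $t$ map on a set of measure at most $\varepsilon+1/P$. The new flow is isomorphic to the translation of $\mathbb T_P\times\mathbb T_1$ in the first coordinate.

Finally, for a large integer $q$ choose an isomorphism $\mathbb T_{qP}\to\mathbb T_P\times\mathbb T_1$ that maps

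$$
iP+\Big[\frac{jP}q,\frac{(j+1)P}q\Big)\quad\text{onto}\quad\Big[\frac{jP}q,\frac{(j+1)P}q\Big)\times\Big[\frac iq,\frac{i+1}q\Big),\qquad 0\le i,j<q.
$$

It carries the rotation of $\mathbb T_{qP}$ to a flow that, for $|t|\le1$, is uniformly within $O(1/q)$ of the translation above. This proves (a).

(b) The image of normalized Lebesgue measure under $\vartheta$ has density $1+O(\eta)$. Here and below the constants depend only on $P$. Composing $\vartheta$ with a homeomorphism of $\mathbb T_P$ that moves points by $O(\eta)$, we obtain a measure preserving map $\vartheta_1$.

Divide $\mathbb T_P$ into arcs $J$ of length at most $\eta$, and map each set $\vartheta_1^{-1}(J)$ isomorphically onto $J$. This gives an isomorphism $\iota:\mathbb T_Q\to\mathbb T_P$ with $\iota-\vartheta=O(\eta)$. Put $\kappa_1=\iota^{-1}\circ\kappa$. Then $\vartheta\circ\kappa_1-\kappa=O(\eta)$, and for $|t|\le1$

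$$
\kappa\circ\Phi^{\kappa_1}_t=\iota(\kappa_1+t)=\kappa+t+O(\eta)\quad\text{a.e.}
$$

So $\Phi^{\kappa_1}\to\Phi^\kappa$ as $\eta\to0$, uniformly in $\vartheta$.

(c) Fix $Q_0>P/\eta$ with $P^2/(\eta Q_0)\le\varepsilon/2$. Choose $\mathcal O$ so that $\int_0^1|\kappa\circ\Phi_t-\kappa-t|\le\varepsilon/8$ for $\Phi\in\mathcal O$ and $|t|\le2Q_0$. For $\iota=\kappa\circ\kappa_1^{-1}$ this gives

$$
\int_0^Q|\iota(s+t)-\iota(s)-t|\,ds\le Q\varepsilon/8,\qquad |t|\le2Q_0.
$$

Divide $[0,Q]$ into intervals $J$ with lengths in $[Q_0,2Q_0]$. For $s'\in J$ let $D_J(s')=\int_J|\iota(s)-\iota(s')-(s-s')|\,ds$. Choose $s_J\in J$ at which $D_J$ does not exceed its mean over $J$. Then

$$
\sum_JD_J(s_J)\le\frac1{Q_0}\cdot4Q_0\cdot\frac{Q\varepsilon}8=\frac{Q\varepsilon}2.
$$

Put $\vartheta(s)=\iota(s_J)+s-s_J$ on $J$, except on its final part of length $P/\eta$. On that part use a constant slope in $[1-\eta,1+\eta]$ to reach the value prescribed at the start of the cyclically next interval. Then $\vartheta$ is an $\eta$-covering, and

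$$
\frac1Q\int_0^Q|\vartheta-\iota|\le\frac\varepsilon2+\frac{P^2}{\eta Q_0}\le\varepsilon. \qquad∎
$$

A *marked model* $(g,\gamma,\kappa)$ is a model together with a clock of the same period. Its *position* is the function $\alpha=\gamma\circ\kappa\in L^1([0,1];\mathbb R^n)$.

**Lemma 7.3.** *Let $(g,\gamma,\kappa)$ be a marked model. Let $\mathcal O$ be a neighborhood of $\Phi^\kappa$, and let $\mathcal B$ be a neighborhood of its position in $L^1$.*

*(a) There is a neighborhood $\mathcal U$ of $g$ such that every model $(g_1,\gamma_1)$ with $g_1\in\mathcal U$ has a marking $\kappa_1$ with $\Phi^{\kappa_1}\in\mathcal O$ and $\gamma_1\circ\kappa_1\in\mathcal B$.*

*(b) For every neighborhood $\mathcal U$ of $g$ in $\mathfrak X$ and every open dense set $\mathcal G\subset\mathrm{Fl}$ there is a marked model $(g_1,\gamma_1,\kappa_1)$ with $g_1\in\mathcal U$, $\Phi^{\kappa_1}\in\mathcal O\cap\mathcal G$ and $\gamma_1\circ\kappa_1\in\mathcal B$.*

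*Proof.* In both parts the position is controlled by the inequality

$$
|\gamma_1\circ\kappa_1-\gamma\circ\kappa|\le\sup|\gamma_1-\gamma\circ\vartheta|+\sup|\gamma'|\;|\vartheta\circ\kappa_1-\kappa|.
$$

(a) By Lemmas 2.3 and 4.1, if $\mathcal U$ is small, then every shift of $\gamma_1$ is as close as we wish to a shift of $\gamma$. The map

$$
\vartheta(t)=\int_0^1\big(\theta(\gamma_1(t+s))-s\big)\,ds,
$$

computed with a continuous lift, is then an $\eta$-covering. Both $\eta$ and $\sup|\gamma_1-\gamma\circ\vartheta|$ are as small as we wish. Apply Lemma 7.2(b).

(b) Fix a small $\varepsilon$. Take $\eta$ from Lemma 7.1, and then $Q_0$ and a neighborhood $\mathcal O'$ from Lemma 7.2(c). By Lemma 7.2(a) there is a clock $\kappa_1$ of period at least $Q_0$ whose flow lies in $\mathcal O\cap\mathcal O'\cap\mathcal G$. Lemma 7.2(c) gives a covering $\vartheta$, and Lemma 7.1 gives the model $(g_1,\gamma_1)$. ∎

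*Proof of Theorem 1.3.* We use the Banach–Mazur game [10, Theorem 8.33]. Two players alternately choose nonempty open sets $\mathcal W_1\supset\mathcal U_1\supset\mathcal W_2\supset\cdots$ in $\mathfrak X$. A set is residual if the second player can force it to contain $\bigcap_j\mathcal U_j$.

Let $\mathcal P\supset\bigcap_j\mathcal G_j$, where the sets $\mathcal G_j$ are open and dense. Fix complete metrics on $\mathrm{Fl}$ and $\mathfrak X$, and put $\mathcal O_0=\mathrm{Fl}$ and $\mathcal B_0=L^1$.

The second player answers $\mathcal W_j$ as follows. By Lemmas 2.5 and 5.1 there is a model with integrand in $\mathcal W_j$. Mark it so that its flow lies in $\mathcal O_{j-1}$ and its position lies in $\mathcal B_{j-1}$. For $j>1$ this is possible by the choice of $\mathcal U_{j-1}$ made below. Lemma 7.3(b) then gives a marked model $(g_j,\gamma_j,\kappa_j)$ with

$$
g_j\in\mathcal W_j,\qquad \Phi^j:=\Phi^{\kappa_j}\in\mathcal O_{j-1}\cap\mathcal G_j,\qquad \alpha_j:=\gamma_j\circ\kappa_j\in\mathcal B_{j-1}.
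$$

Choose open sets $\mathcal O_j\ni\Phi^j$ and $\mathcal B_j\ni\alpha_j$ of diameter at most $2^{-j}$, with closures contained in $\mathcal O_{j-1}\cap\mathcal G_j$ and $\mathcal B_{j-1}$ respectively.

The function $\alpha_j$ is injective outside a null set. Approximating its inverse by a Lipschitz function $F_j:\mathbb R^n\to[0,1]$ and shrinking $\mathcal B_j$, we can arrange that

$$
\int_0^1|F_j(\alpha(y))-y|\,dy<2^{-j}\qquad\text{for all }\alpha\in\mathcal B_j. \tag{7.1}
$$

The answer is an open neighborhood $\mathcal U_j\subset\mathcal W_j$ of $g_j$, of diameter at most $2^{-j}$, for which Lemma 7.3(a) holds with $\mathcal O_j$ and $\mathcal B_j$.

Suppose that $f\in\mathcal F\cap\bigcap_j\mathcal U_j$. Then $g_j\to f$. The flows $\Phi^j$ converge to some $\Phi\in\mathcal P$, and the positions $\alpha_j$ converge to some $\alpha\in\bigcap_j\mathcal B_j$. By (7.1), $F_j(\alpha(y))\to y$ a.e., so $\alpha$ is injective outside a null set.

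Fix $t$. For a.e. $y$ the pair $(\alpha_j(y),\alpha_j(\Phi^j_ty))$ equals $(w(0),w(t))$ for some $w\in\mathcal E(g_j)$. By Lemma 2.3 these pairs approach the compact set $\{(x,\varphi^f_tx):x\in H(f)\}$ uniformly. They also converge in measure to $(\alpha,\alpha\circ\Phi_t)$. Hence $\alpha$ takes values in $H(f)$, and

$$
\alpha\circ\Phi_t=\varphi^f_t\circ\alpha\quad\text{a.e.}
$$

The image of Lebesgue measure under $\alpha$ is therefore invariant, so it equals $m_f$. Thus $\alpha$ is an isomorphism of $\Phi$ with $(H(f),m_f,\varphi^f)$.

We have shown that the integrands that either lie outside $\mathcal F$ or satisfy the conclusion form a residual set. Intersecting this set with $\mathcal F$ completes the proof. ∎

*Proof of Corollary 1.4.* A generic element of $\mathrm{Fl}$ is weakly mixing, rigid and of rank one; see [5, Theorem 4.1(i)], applied to the trivial subgroup. So the first assertion follows from Theorem 1.3.

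Let $v$ be good, extended by a constant to negative times, and let $\omega\ne0$. By Lemma 2.3, the distributions of $(\sigma_tv,e^{i\omega t})$ over $0\le t\le T$ form a relatively compact family. Any limit $\nu$ as $T\to\infty$ is an invariant measure on $\mathcal E(f)\times\{|\zeta|=1\}$, and its first marginal corresponds to $m_f$.

The conditional expectation of $\zeta$ given the first coordinate $w$ is multiplied by $e^{i\omega t}$ under $\sigma_t$. By weak mixing it vanishes. Hence $\int\zeta\,w(0)\,d\nu=0$, which proves the stated limit.

An almost periodic function with no nonzero frequency is constant. If $v$ were asymptotic to an almost periodic function, it would therefore converge. This is impossible, since its limit set is the solenoid $H(f)$. ∎

## 8. Proof of Theorem 1.5

Both sides of the inequality defining $\mathfrak V_r(f)$ are Lipschitz functions of $V$ in the uniform norm. So this set is open.

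It suffices to prove genericity in the intersection of $\mathfrak V_r(f)$ with an arbitrary open ball. Enlarge $a$ so that $f+V\in\mathfrak A$ for all $V$ in the ball, and so that $f+V$ is regular (for $\mathfrak X=\mathfrak A$) when $V$ is smooth. The map $V\mapsto f+V$ is then continuous into $\mathfrak A$. Hence the preimage of each set $\mathcal F_k$ of Section 6 is open.

Let $V\in\mathfrak V_r(f)$ be smooth. Apply Lemma 5.1 to $f+V$, and then Lemma 6.1 if $n\ge3$. Both steps change only the potential, and by (4.2) the changes can be made arbitrarily small in $\mathfrak V_r$. So the preimages of the sets $\mathcal F_k$ are dense. Every $V$ in their intersection satisfies $f+V\in\mathcal F$, and (i)–(iii) follow.

For the last assertion, let $V\in\mathfrak V_r$ be smooth. Put $g=f+V$, and let $x_0$ minimize $g(\cdot,0)$. Take a smooth compactly supported function $\chi$ with values in $[0,1]$ that equals $1$ near the origin. Add to $g$ the potential

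$$
-\chi\big((x-x_0)/\delta\big)\,\big(g(x,0)-g(x_0,0)\big)=O_*(\delta^2).
$$

For the new integrand $g_1$, the function $g_1(\cdot,0)$ equals its minimum $m$ on a ball.

By assumption this ball contains a smooth closed curve $c:\mathbb T_1\to\mathbb R^n$ with $b=\int_0^1f_u(c,0)\cdot c'\,dt<0$. The average cost of $t\mapsto c(st)$ is $m+sb+O(s^2)$, which is less than $m$ for small $s>0$. So $g_1-f\in\mathfrak V_r(f)$. Letting $\delta\to0$ and using (4.2) proves the density. ∎

## 9. Examples

Let $\psi(t)=t/2$ and $a=1$.

**Example 1.** Let $f(x,u)=|x|^2+|u|^2$. Then $f\in\mathfrak M$, and $\mathcal E(f)=\{0\}$, since the equation $v''=v$ has no other bounded solution. For $n\ge3$ and $r<2$, Theorem 1.2 and Corollary 1.4 show that $f$ is a limit in $\overline{\mathfrak M}_r$ of integrands whose turnpikes are solenoids with a weakly mixing flow.

Now let $g$ be close to $f$ in $\mathfrak A_2$, and let $B$ be the closed unit ball. By Lemma 2.3, all elements of $\mathcal E(g)$ take values in $B$. The Hessian of $g$ is at least the identity on $B\times B$, and $g(\cdot,0)$ attains its minimum over $B$ at an interior point $x_0$. Hence

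$$
g(x,u)-g(x_0,0)-g_u(x_0,0)\cdot u\ge\tfrac12|x-x_0|^2\qquad\text{on }B\times B.
$$

The left-hand side is convex in $u$ and has positive radial derivative at $|u|=1$. So the inequality holds on $B\times\mathbb R^n$. The argument of Lemma 4.1, with the constant $x_0$ in place of $\gamma$, gives $\mathcal E(g)=\{x_0\}$. By Lemma 2.4 the turnpike of $g$ is a point. Thus Theorem 1.2(iii), Theorem 1.3 and Corollary 1.4 fail in $\mathfrak A_2$ and in $\overline{\mathfrak M}_2$.

**Example 2.** Let $f(x,u)=|x|^2+|u|^2+x_1u_2$, with $n\ge3$ and $r<2$. The form $x_1\,dx_2$ is not closed on any nonempty open set. By Theorem 1.5, the turnpike of $f+V$ is homeomorphic to $\Sigma$ for a residual set of $V$ in the whole space $\mathfrak V_r$.

Without the term $x_1u_2$, a steady state is good for every potential $V$. So a condition excluding steady states cannot be omitted from Theorem 1.5.
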